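# A SHARP HÖLDER THRESHOLD FOR THE ABSOLUTE CONVERGENCE OF THE CYCLES OF BREGMAN'S RELAXATION METHOD IN FINITE DIMENSION

Claude

*Autonomous unpublished manuscript*

BREGMAN [1, Theorem 1] proved that the limit points of cyclic $D$-projections onto closed convex sets $A_1,\dots,A_m$ are common points of these sets. We strengthen this conclusion when $D$ is generated by a function $f$ on an open convex set $S\subset E^p$. We assume that the sets have a common point in $S$, that the projections exist, and that the relevant level set of $D$ is compact. Near the convex hull of that level set, $f$ is to be strongly convex with a Lipschitz gradient. No regularity is required of the sets or of their intersection.

Under these assumptions the distance of the iterate $x^n$ from every set is $o(n^{-1/2})$, for cyclic, almost cyclic and remotest-set controls. If the control is cyclic and the Hessian of $f$ is Hölder continuous with exponent $0<\alpha\le 1/2$, then $|x^{n+m}-x^n|=o(n^{-1/2-\alpha})$. For $\alpha=1/2$ the series $\sum|x^{n+m}-x^n|$ converges. The exponent $1/2+\alpha$ is best possible, and for every $\alpha<1/2$ the series can diverge, already for two sets in $E^6$.

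Convergence under more general controls was established in [2]. Rates are known for special sets, such as semialgebraic sets with ordinary projections [3] and linear constraints with $D$-projections [4, 5]. The closest earlier results for arbitrary convex sets concern ordinary projections. Reich and Zalas [6, Theorem 3.2] obtain, in Hilbert space, $o(n^{-1/4})$ for the distances and $o(n^{-1/2})$ for the displacement over a cycle; for linear subspaces the orders are $o(n^{-1/2})$ and $o(n^{-1})$ [6, 7]. Böhm and Daniilidis [8] prove that the above series converges for two sets in $E^p$. Whole cycles have to be considered, since $\sum|x^{n+1}-x^n|^\gamma$ can diverge for all $0<\gamma<2$ even in the plane [9]. Unlike ordinary projections, $D$-projections need not be nonexpansive. In place of that property we use an averaged inequality for three cycles and a combinatorial property of finite-dimensional space.

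## 1. The distance of the relaxation sequence from the sets

Let $f$ be a strictly convex differentiable function on an open convex set $S\subset E^p$, let $g$ be its gradient, and put

$$D(x,y)=f(x)-f(y)-\langle g(y),x-y\rangle .$$

Let $A_i$, $i\in I$, be closed convex sets with a common point $z\in S$, and let $x^0\in S$. We impose the following conditions.

I. For every $y\in S$ and $i\in I$, the function $D(\cdot,y)$ attains its minimum over $A_i\cap S$. The minimizer is denoted by $P_iy$.

II. The set $T=\{x\in S\mid D(z,x)\le D(z,x^0)\}$ is compact.

Let $K$ be the convex hull of $T$. Fix $\rho_0>0$ such that the closed $\rho_0$-neighbourhood $K'$ of $K$ lies in $S$.

III. There are numbers $0<\mu\le L$ such that, for $x,y\in K'$,

$$\langle g(x)-g(y),x-y\rangle\ge\mu|x-y|^2,\qquad |g(x)-g(y)|\le L|x-y|.$$

Consider a relaxation sequence $x^{n+1}=P_{i_n}x^n$. We divide it into blocks of $q$ steps and write

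$$y_n=x^{nq},\qquad \delta_n=\sum_{l=nq}^{(n+1)q-1}|x^{l+1}-x^l|,\qquad d(x)=\sup_{i\in I}\operatorname{dist}(x,A_i).$$

The last condition concerns the control.

IV. There is a number $b>0$ such that $\delta_n\ge b\,d(y_n)$ for all $n$.

In Sections 1–3, $C$ and $c$ denote positive constants which may change from line to line. They depend only on $p,q,b,\mu,L,\rho_0$, the diameter of $K$ and, from Section 2 on, the numbers $M,\alpha$ of condition V. They do not otherwise depend on the sets $A_i$.

We shall use the standard relations

$$D(a,y)-D(a,x)=\langle g(x)-g(y),a-x\rangle+D(x,y)=\langle g(x)-g(y),a-y\rangle-D(y,x),\tag{1.1}$$

$$\langle g(x)-g(P_ix),\,a-P_ix\rangle\le0\qquad(a\in A_i).\tag{1.2}$$

The second is the necessary and sufficient condition for the minimum in I. Together they show that each $P_i$ maps $T$ into itself. By III and (1.1), for points of $K$,

$$\tfrac\mu2|x-y|^2\le D(x,y)\le\tfrac L2|x-y|^2,\qquad D(a,x)-D(a,y)\le L|x-y|\,|a-x|.\tag{1.3}$$

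In particular $|x^n-z|\le C|x^0-z|$.

As is customary in estimates for a last iterate (see, for example, [10]), we compare the sequence with its own terms. Put

$$F(j,k)=D(y_j,y_{k+1})-D(y_j,y_k).$$

*Lemma 1*

Under conditions I–IV the following statements hold.

(1) $F(j,k)\le C\delta_j^2-c\delta_k^2$ for all $j,k$.

(2) $\sum_{n=r}^{t-1}\delta_n^2\le C|y_t-y_r|$ for $r<t$, and $\sum_{n=0}^\infty\delta_n^2\le C|x^0-z|^2$.

(3) $d(x^{n+1})\le Cd(x^n)$, $\ \delta_n\le Cd(y_n)$ and $\delta_{n+1}\le C\delta_n$.

*Proof.* Let $x\in T$, $x'=P_ix$ and $a\in K$. Apply (1.2) to the point of $A_i$ nearest to $a$. By (1.1),

$$D(a,x')-D(a,x)\le L|x-x'|\,d(a)-\tfrac\mu2|x-x'|^2\le \tfrac{L^2}{\mu}d(a)^2-\tfrac\mu4|x-x'|^2.\tag{1.4}$$

Summing over a block gives $D(a,y_{k+1})-D(a,y_k)\le Cd(a)^2-c\delta_k^2$. The choice $a=y_j$ and condition IV give (1). The choice $a=z$ and (1.3) give (2).

For $a=x$, the first inequality in (1.4) gives $|x-x'|\le(L/\mu)d(x)$. Since $d$ has Lipschitz constant 1, the first two inequalities in (3) follow. The third follows from them and IV.

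The next lemma uses the finite dimension. Its counting argument is the classical one for finding a nearly straight angle in a large set of points (cf. [11]).

*Lemma 2*

There is an integer $J$, depending only on $p$ and $L/\mu$, such that for any $a_1,\dots,a_J\in K$ there are indices $i<l<l'$ with

$$D(a_i,a_{l'})-D(a_i,a_l)\ge\tfrac\mu2\,|a_l-a_i|\,|a_{l'}-a_l|.$$

*Proof.* Divide the unit sphere into $\nu$ classes of diameter at most $\mu/(2L)$, and put $J=2^\nu+1$. Assign to each non-zero vector the class of its direction, and to the zero vector any fixed class.

Let $\mathcal C_l$ be the set of classes of the vectors $a_l-a_i$, $i<l$. There are $l<l'$ with $\mathcal C_l=\mathcal C_{l'}$. Hence $a_{l'}-a_l$ has the same class as $a_l-a_i$ for some $i<l$. By (1.1) and III,

$$D(a_i,a_{l'})-D(a_i,a_l)\ge\langle g(a_{l'})-g(a_l),a_l-a_i\rangle\ge\Big(\mu-L\frac{\mu}{2L}\Big)|a_{l'}-a_l|\,|a_l-a_i|.$$

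*Theorem 1*

Under conditions I–IV,

$$d(x^n)\le C\min_{k\le n}d(x^k),\qquad d(x^n)\le\frac{C|x^0-z|}{\sqrt{n+1}},\qquad d(x^n)=o(n^{-1/2}),$$

and $x^n$ converges to a common point of the sets.

*Proof.* By Lemma 1 there is a constant $B>1$ such that $\delta_{k+1}\le B\delta_k$ for all $k$, and $F(j,k)<0$ whenever $\delta_k>B\delta_j$. We show that

$$\delta_t\le B^{2J}\delta_r\qquad(r\le t).\tag{1.5}$$

Suppose that this fails for some $r<t$. Then $\delta_r>0$. For $i=1,\dots,J$, let $n_i$ be the last index $n\in[r,t]$ with $\delta_n\le B^{2i}\delta_r$. We have $n_i<t$ and

$$\delta_k>B^{2i-1}\delta_r\qquad(n_i\le k\le t).$$

It follows that $n_1<\dots<n_J$, and that $\delta_k>B\delta_{n_i}$ when $i<l$ and $n_l\le k\le t$. Thus, with $a_i=y_{n_i}$,

$$D(a_i,a_{l'})-D(a_i,a_l)=\sum_{k=n_l}^{n_{l'}-1}F(n_i,k)<0\qquad(i<l<l').$$

This contradicts Lemma 2 and proves (1.5).

By (1.5), $(t+1)\delta_t^2\le C\sum_{t/2\le r\le t}\delta_r^2$. Lemma 1(2) therefore gives

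$$\delta_t\le C|x^0-z|(t+1)^{-1/2},\qquad\delta_t=o(t^{-1/2}).\tag{1.6}$$

The three estimates of the theorem follow from (1.5), (1.6), IV and Lemma 1(3).

A limit point $x^*\in T$ satisfies $d(x^*)=0$. By (1.4), $D(x^*,x^n)$ is non-increasing, and so $x^n\to x^*$ by (1.3).

*Note 1.* Condition IV holds with $b=1$ if every index occurs in every block, in any order. It also holds for the control of [1, Theorem 2], in which $i_n$ maximizes $D(P_ix^n,x^n)$. In that case (1.3) allows us to take $q=1$ and $b=\sqrt{\mu/L}$, and $I$ may be infinite.

## 2. The displacement over one cycle

In this section and the next, $I=\{1,\dots,m\}$, the control is cyclic and $q=m$. Condition IV then holds automatically. We assume I–III and one more condition.

V. The function $f$ has a Hessian $H$ on $K'$, and $|H(x)-H(y)|\le M|x-y|^\alpha$ there, in the operator norm. Here $0<\alpha\le1/2$.

The restriction $\alpha\le1/2$ enters through the following estimate. If $y,y'\in K$ and $|e|\le\rho_0$, then

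$$|g(y+e)-g(y)-g(y'+e)+g(y')|^2\le M^2|e|^{1+2\alpha}|y-y'|.\tag{2.1}$$

Indeed, integrating $H$ along either pair of parallel sides of the parallelogram bounds the norm on the left both by $M|e|\,|y-y'|^\alpha$ and by $M|y-y'|\,|e|^\alpha$. We use the first bound when $|e|\le|y-y'|$ and the second otherwise.

For the $n$-th cycle put

$$v_n=y_{n+1}-y_n,\quad s_n=|v_n|,\quad w_n=g(y_n)-g(y_{n+1}),\quad\omega_n=\delta_n^{1+2\alpha},$$

$$e_n^i=x^{nm+i}-y_n,\qquad u_n^i=g(x^{nm+i-1})-g(x^{nm+i})\qquad(i=1,\dots,m).$$

We regard $e_n=(e_n^i)$ and $u_n=(u_n^i)$ as vectors of $E^{pm}$, and write

$$Q(j,n)=\langle w_j-w_n,y_j-y_n\rangle.$$

Since $\sum_iu_k^i=w_k$ and $x^{jm+i}\in A_i$, adding the inequalities (1.2) over the $k$-th cycle gives

$$\langle w_k,y_k-y_j\rangle+\langle u_k,e_k-e_j\rangle\ge0\qquad\text{for all }j,k.\tag{2.2}$$

We say that the $n$-th cycle is *$\rho$-near* to $y$ if $|y_n-y|\le\rho$ and $\delta_n\le\rho$.

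*Lemma 3*

There are constants $\rho,\kappa>0$ with the following property. Let $y\in K$, put $\|x\|^2=\langle H(y)x,x\rangle$, and let the cycles $j,k,n$ be $\rho$-near to $y$. Then

$$D(y_n,y_{n+1})\le\tfrac12(1+\kappa)\|v_n\|^2,\tag{2.3}$$

$$Q(j,n)\ge(\tfrac12+\kappa)\|v_j-v_n\|^2+\kappa|e_j-e_n|^2-C\omega_n|y_j-y_n|,\tag{2.4}$$

$$F(j,k)\le\langle w_n,y_j-y_k\rangle+Q(j,n)+C\big(|e_j-e_n|^2+s_n^2+\omega_n|y_j-y_n|+\omega_n|y_k-y_n|\big).\tag{2.5}$$

*Proof.* 1. Take $\rho\le\rho_0$ with $M(2\rho)^\alpha\le1$. Put $h=e_j-e_n$, $h^0=0$ and $Z=\omega_n|y_j-y_n|$. The vector

$$[g(y_j+e_j^i)-g(y_j)]-[g(y_n+e_n^i)-g(y_n)]$$

is the sum of $g(y_j+e_j^i)-g(y_j+e_n^i)$ and a second difference of the form (2.1) with $e=e_n^i$. It therefore equals $H(y)h^i+\zeta^i$, where

$$|\zeta^i|\le M(2\rho)^\alpha|h^i|+M\sqrt Z.$$

With $\zeta^0=0$ we obtain

$$u_j^i-u_n^i=-H(y)(h^i-h^{i-1})-(\zeta^i-\zeta^{i-1}).$$

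Let $\Theta=\sum_{i=1}^m\|h^i-h^{i-1}\|^2$. Since $\mu|x|^2\le\|x\|^2\le L|x|^2$, there is a constant $C_1$, independent of $\rho$, such that

$$\|h^m\|^2+|h|^2+|u_j-u_n|^2\le C_1(\Theta+Z).$$

Moreover,

$$-\langle u_j-u_n,h\rangle=\tfrac12\|h^m\|^2+\tfrac12\Theta+\sum_{i=1}^m\langle\zeta^i-\zeta^{i-1},h^i\rangle .$$

The last sum is at most $C\rho^\alpha\Theta+C\sqrt{Z\Theta}$ in absolute value, and hence at most $\Theta/4+CZ$ if $\rho$ is small. Put $\kappa=1/(4C_1)$. As $h^m=v_j-v_n$, we obtain

$$-\langle u_j-u_n,e_j-e_n\rangle\ge(\tfrac12+\kappa)\|v_j-v_n\|^2+\kappa|e_j-e_n|^2+\kappa|u_j-u_n|^2-C\omega_n|y_j-y_n|.\tag{2.6}$$

By Taylor's formula, (2.3) holds after a further reduction of $\rho$. Adding (2.2) for the pairs $(j,n)$ and $(n,j)$ shows that $Q(j,n)$ is not less than the left side of (2.6). This proves (2.4).

2. Add the inequalities (2.2) around the triangle $k\to j\to n\to k$. The result can be written as

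$$\langle w_k-w_n,y_j-y_k\rangle\le Q(j,n)+\langle u_k-u_n,e_k-e_n\rangle+\langle u_k-u_n,e_n-e_j\rangle+\langle u_j-u_n,e_j-e_n\rangle .$$

Apply (2.6) to the second and fourth terms on the right, and bound the third by $\kappa|u_k-u_n|^2+|e_j-e_n|^2/(4\kappa)$. The right side is then at most

$$Q(j,n)-(\tfrac12+\kappa)\|v_k-v_n\|^2+C\big(|e_j-e_n|^2+\omega_n|y_j-y_n|+\omega_n|y_k-y_n|\big).$$

By (1.1), $F(j,k)=\langle w_k,y_j-y_k\rangle+D(y_k,y_{k+1})$. By (2.3),

$$D(y_k,y_{k+1})\le(\tfrac12+\kappa)\|v_k-v_n\|^2+Cs_n^2 .$$

Combining these relations gives (2.5).

Inequality (2.5) is an approximate form of the angle-boundedness property of monotone operators (see [12]). We now average it over an interval of cycles.

Put $\gamma_r=\sup_{n\ge r}\omega_n$ if $\alpha<1/2$, and $\gamma_r=0$ if $\alpha=1/2$. For $r<t$ let

$$\Lambda(r,t)=\operatorname{diam}\{y_r,\dots,y_t\},\qquad\Gamma(r,t)=|y_t-y_r|+(t-r)\gamma_r .$$

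In both cases

$$\sum_{n=r}^{t-1}\omega_n\le C\,\Gamma(r,t);\tag{2.7}$$

for $\alpha=1/2$ this is Lemma 1(2). We write $F_+=\max(F,0)$.

*Lemma 4*

For $r\le k<t$,

$$\sum_{j=r}^{t-1}F_+(j,k)\le C\,\Lambda(r,t)\,\Gamma(r,t).\tag{2.8}$$

In addition,

$$\Lambda(r,t)\le C\,\Gamma(r,t).\tag{2.9}$$

*Proof.* 1. We omit the arguments of $\Lambda,\Gamma$ and put $N=t-r$. By Lemma 1(2), there is a constant $\rho_1>0$ such that the cycles $r,\dots,t-1$ are $\rho$-near to $y_r$ whenever $\Lambda\le\rho_1$. If $\Lambda>\rho_1$, Lemma 1 gives directly

$$\sum_{j=r}^{t-1}F_+(j,k)\le C\sum_{j=r}^{t-1}\delta_j^2\le C|y_t-y_r|\le C\Lambda\Gamma .$$

2. Let $\Lambda\le\rho_1$, and apply Lemma 3 with $y=y_r$. Denote by $\operatorname{av}$ the mean over $j,n\in\{r,\dots,t-1\}$. By (1.1) and (1.3),

$$Q(j,n)=D(y_j,y_{j+1})+D(y_n,y_{n+1})-F(j,n)-F(n,j),$$

$$-\sum_{n=r}^{t-1}F(j,n)=D(y_j,y_r)-D(y_j,y_t)\le L\Lambda\Gamma.\tag{2.10}$$

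Hence (2.3) gives

$$\operatorname{av}Q(j,n)\le(1+\kappa)\operatorname{av}\|v_n\|^2+C\Lambda\Gamma/N.\tag{2.11}$$

We have $\operatorname{av}\|v_j-v_n\|^2=2\operatorname{av}\|v_n\|^2-2\|y_t-y_r\|^2/N^2$ and $|y_t-y_r|^2\le\Lambda\Gamma$. Therefore (2.4) and (2.7) give

$$\operatorname{av}Q(j,n)\ge(1+2\kappa)\operatorname{av}\|v_n\|^2+\kappa\operatorname{av}|e_j-e_n|^2-C\Lambda\Gamma/N .$$

Comparison with (2.11) shows that $\operatorname{av}s_n^2$ and $\operatorname{av}|e_j-e_n|^2$ are at most $C\Lambda\Gamma/N$. By (2.11), the same bound holds for $\operatorname{av}Q(j,n)$.

Put

$$U(j,n)=Q(j,n)+C_2\big(|e_j-e_n|^2+s_n^2+\omega_n\Lambda\big).$$

For a sufficiently large constant $C_2$, (2.4) and (2.5) give

$$U(j,n)\ge0,\qquad F(j,k)\le\langle w_n,y_j-y_k\rangle+U(j,n).$$

Also $\operatorname{av}U\le C\Lambda\Gamma/N$. Average the last displayed inequality over $n$, using $\sum_nw_n=g(y_r)-g(y_t)$. We find

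$$F_+(j,k)\le\frac{L\Lambda\Gamma}{N}+\frac1N\sum_{n=r}^{t-1}U(j,n).$$

Summation over $j$ proves (2.8).

3. By (2.8), there is a $j\in[r,t)$ with $\sum_{k=r}^{t-1}F_+(j,k)\le C\Lambda\Gamma$. Since $D(y_j,y_j)=0$, it follows that $D(y_j,y_t)\le C\Lambda\Gamma$. By (2.10), also $D(y_j,y_r)\le C\Lambda\Gamma$. Adding the increments $F(j,k)$ from $k=r$ onwards, we get $D(y_j,y_n)\le C\Lambda\Gamma$ for every $n\in[r,t]$. Thus $\Lambda^2\le C\Lambda\Gamma$, which gives (2.9).

*Lemma 5*

For all $r<t$ we have $(t-r)s_{t-1}\le C\,\Gamma(r,t)$.

*Proof.* 1. Put $N=t-r$ and $V=\Gamma(r,t)/N$, so that $\gamma_j\le V$ for $j\ge r$. If $V=0$, the assertion follows from (2.9).

Let $V>0$, and suppose that $s_{t-1}\ge B^JV$, where $J$ is taken from Lemma 2. We shall obtain a contradiction when $B$ is a sufficiently large constant. The constants $C,c$ below do not depend on $B$.

For $i=1,\dots,J$, let $h_i$ be the largest integer $h\in[1,N]$ for which $|y_{t-h}-y_t|\ge B^iVh$. Such an integer exists, since $h=1$ qualifies. Put $\lambda_i=B^iVh_i$. Clearly $h_1\ge\dots\ge h_J$. By (2.9), $\lambda_1\le CVN$, so that $h_1\le CN/B\le N/2$.

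Let $I_i$ be the set of integers $j$ with $t-2h_i\le j<t-h_i$. The maximality of $h_i$ gives $|y_j-y_t|\le2\lambda_i$ for $j\in I_i$. Consequently

$$\Gamma(t-2h_i,t)\le4\lambda_i,\qquad\Lambda(t-2h_i,t)\le C\lambda_i.\tag{2.12}$$

For $j\in I_i$ we also have $\lambda_i\le\Lambda(j,t)\le C(|y_j-y_t|+2\lambda_i/B)$. Hence, for large $B$,

$$|y_j-y_t|\ge c\lambda_i\qquad(j\in I_i).\tag{2.13}$$

If $l>i$, then (2.12) gives $\lambda_l\le C\lambda_i$, and so $h_l\le Ch_i/B\le h_i/2$. Thus the intervals $I_1,\dots,I_J$ are disjoint and follow one another in this order.

2. Apply (2.8) on the interval $[t-2h_i,t]$. By (2.12), the mean over $j\in I_i$ of

$$\sum_{l>i}\frac1{2h_l}\sum_{k=t-2h_l}^{t-1}F_+(j,k)$$

is at most $C\lambda_i^2/h_i$. Choose $j_i\in I_i$ at which this expression does not exceed its mean, and put $a_i=y_{j_i}$. For $l>i$ and $j_l\le k\le t$ we then have

$$D(a_i,y_k)-D(a_i,a_l)\le C\lambda_i^2\,\frac{h_l}{h_i}\le\frac CB\,\lambda_i\lambda_l.\tag{2.14}$$

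3. Take $k=t$ in (2.14). By (2.13) and $\lambda_l\le C\lambda_i$, we get $D(a_i,a_l)\ge(c-C/B)\lambda_i^2$. Hence $|a_l-a_i|\ge c\lambda_i$ for all $l>i$, if $B$ is large. Lemma 2 now provides $i<l<l'$ with

$$D(a_i,a_{l'})-D(a_i,a_l)\ge c\lambda_i\lambda_l .$$

For large $B$ this contradicts (2.14) with $k=j_{l'}$.

*Theorem 2*

Let conditions I–III and V hold, with $0<\alpha\le1/2$, and let the control be cyclic. Then

$$|x^{n+m}-x^n|\le\frac{C|x^0-z|}{(n+1)^{1/2+\alpha}},\qquad|x^{n+m}-x^n|=o(n^{-1/2-\alpha}).$$

*Proof.* Lemma 5 with $r=\lfloor t/2\rfloor$ gives

$$s_{t-1}\le C\big(|y_t-y_r|/t+\gamma_r\big).$$

Here $|y_t-y_r|\le C|x^0-z|$, and $|y_t-y_r|\to0$ by Theorem 1. By (1.6), $\gamma_r$ is at most $C|x^0-z|t^{-1/2-\alpha}$ and is $o(t^{-1/2-\alpha})$. This proves the theorem for $n$ divisible by $m$.

For the other residues, start the process at $x^1,\dots,x^{m-1}$ and renumber the sets cyclically. The same set $K$ and the same constants can be used.

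## 3. The absolute convergence of the cycles

We now take $\alpha=1/2$. Lemma 5 becomes

$$(t-r)s_{t-1}\le C|y_t-y_r|\qquad(r<t).\tag{3.1}$$

The estimate $s_n=o(1/n)$ does not by itself give summability. We also need the fact that the sequence can recede only slowly from a point $y_n$ at which $s_n$ is small.

*Lemma 6*

For all $n$ and all $r\le t$,

$$\sqrt{D(y_n,y_t)}\le\sqrt{D(y_n,y_r)}+C(t-r)s_n,\qquad s_t\le Cs_r .$$

*Proof.* Put $\Delta=|y_k-y_n|+s_n$. We first show that $F(n,k)\le Cs_n\Delta$. By Lemma 1,

$$\omega_n=\delta_n^2\le Cs_n,\qquad\delta_k\le Cd(y_k)\le C(\delta_n+|y_k-y_n|).$$

If $\Delta$ is less than a suitable constant, the cycles $k$ and $n$ are therefore $\rho$-near to $y_n$, and the required bound follows from (2.5) with $j=n$. Otherwise Lemma 1(1) gives $F(n,k)\le C\delta_n^2\le Cs_n\le Cs_n\Delta$.

In view of (1.3), this bound implies $D(y_n,y_{k+1})\le\big(\sqrt{D(y_n,y_k)}+Cs_n\big)^2$. The first assertion follows. Taking $n=r$ in it, we get $|y_{t+1}-y_r|\le C(t+1-r)s_r$. The second assertion now follows from (3.1).

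The next lemma adapts to the function $D$ the rectifiability theorem for $\lambda$-curves of Daniilidis, Deville and Durand-Cartagena [13, Theorem 3.5]. The method of measuring the remaining part of a curve in a fixed family of directions goes back to [14].

*Lemma 7*

There is a constant $\lambda>0$ with the following property. Let $a_0,\dots,a_N\in K$, with $a_{i+1}\ne a_i$, and suppose that

$$\sqrt{D(a_j,a_l)}\le\sqrt{D(a_j,a_i)}+\lambda|a_l-a_i|\qquad(i<l<j).\tag{3.2}$$

Then $\sum_{i=0}^{N-1}|a_{i+1}-a_i|\le C\operatorname{diam}\{a_0,\dots,a_N\}$.

*Proof.* Put $\chi=\frac14(1+L/\mu)^{-p-1}$. Choose $\lambda$ so that $\lambda^2\le\mu/4$ and $\sqrt{2L}\,\lambda\le2L\chi$. Fix $i<N$ and write $b_l=|a_l-a_i|$. Squaring (3.2) and using (1.1) and (1.3), we obtain

$$\langle g(a_l)-g(a_i),a_j-a_i\rangle\ge\tfrac\mu4b_l^2-2L\chi\,b_lb_j\qquad(i<l<j).$$

The case $l=i+1$ shows that $b_j\ge cb_{i+1}>0$ for all $j>i$. For $l>i$ put

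$$\xi_l=(a_l-a_i)/b_l,\qquad g_l=(g(a_l)-g(a_i))/b_l .$$

Then $|g_l|\le L$, $\langle g_l,\xi_l\rangle\ge\mu$, and $\langle g_l,\xi_j\rangle\ge-2L\chi$ for $j>l$.

Let $\xi$ be the point of least norm in the convex hull of the $\xi_l$. By Carathéodory's theorem it is a convex combination $\sum_\nu t_\nu\xi_{l_\nu}$ of at most $p+1$ of them, where $l_1<l_2<\cdots$. Taking the scalar product with $g_{l_\nu}$ gives

$$\mu t_\nu\le L\big(|\xi|+2\chi+t_1+\dots+t_{\nu-1}\big).$$

By induction, $1=\sum t_\nu\le(1+L/\mu)^{p+1}(|\xi|+2\chi)$, whence $|\xi|\ge2\chi$. The minimality of $|\xi|$ gives $\langle\xi/|\xi|,\xi_j\rangle\ge|\xi|\ge2\chi$ for all $j>i$.

Let $\mathcal N$ be a fixed finite $\chi$-net of the unit sphere. We have shown that for each $i<N$ some $e\in\mathcal N$ satisfies

$$\langle e,a_j-a_i\rangle\ge\chi b_j\ge c|a_{i+1}-a_i|\qquad\text{for all }j>i.$$

Consider

$$\Phi_i=\sum_{e\in\mathcal N}\ \min_{i\le j\le N}\langle e,a_j\rangle .$$

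Each term is non-decreasing in $i$, so that $\Phi_{i+1}-\Phi_i\ge c|a_{i+1}-a_i|$. On the other hand, $\Phi_N-\Phi_0\le|\mathcal N|\operatorname{diam}\{a_0,\dots,a_N\}$. The lemma follows.

*Theorem 3*

Let conditions I–III and V hold with $\alpha=1/2$, and let the control be cyclic. Then

$$\sum_{n=0}^\infty|x^{n+m}-x^n|\le C|x^0-z| .$$

*Proof.* As in Theorem 2, it is enough to bound $\sum s_n$. Let $\varepsilon\in(0,1)$ be a constant to be chosen, and put $n_0=0$. If $s_{n_i}>0$, let $n_{i+1}$ be the first $n>n_i$ with $s_n\le\varepsilon s_{n_i}$; it exists because $s_n\to0$. If $s_{n_i}=0$, all later $s_n$ vanish and the construction stops. Put $a_i=y_{n_i}$.

We have $s_{n_{i+1}-1}>\varepsilon s_{n_i}$. Hence, by Lemma 6 and (3.1),

$$0<\sum_{n=n_i}^{n_{i+1}-1}s_n\le C(n_{i+1}-n_i)s_{n_i}\le\frac C\varepsilon|a_{i+1}-a_i|.\tag{3.3}$$

For $i<l<j$ we have $s_{n_j}\le\varepsilon s_{n_l}\le C\varepsilon s_{n_l-1}$. By (3.1),

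$$(n_l-n_i)s_{n_j}\le C\varepsilon|a_l-a_i|.$$

Lemma 6 now gives

$$\sqrt{D(a_j,a_l)}\le\sqrt{D(a_j,a_i)}+C\varepsilon|a_l-a_i|,$$

with $C$ independent of $\varepsilon$. Choose $\varepsilon$ so that $C\varepsilon\le\lambda$, and apply Lemma 7 to each finite initial part of the sequence $\{a_i\}$. Its diameter is at most $C|x^0-z|$. Summation of (3.3) completes the proof.

*Note 2.* Conditions III and V, with $\alpha=1/2$, hold for every function of class $C^3$ on $S$ with a positive definite Hessian. Theorems 1–3 thus apply to both finite-dimensional examples of [1]: a positive definite quadratic form, and $\sum x_j\ln x_j$ when the sets have a common point with positive coordinates. For the latter function, condition I holds because $D(\cdot,y)$ is coercive and has slope $-\infty$ on leaving the boundary of the orthant towards $z$. Condition II holds because $D(z,x)\to\infty$ when a coordinate of $x$ tends to $0$ or to $\infty$.

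## 4. The sharpness of the exponents

We construct an example in which two sets approach each other slowly. Where the gap between them is about $\sigma$, the iterates lie on a circle of radius about $\sigma$, and the variation of the Hessian turns them through an angle of about $\sigma^{2\alpha}$ in each cycle.

*Theorem 4*

Let $0<\alpha\le1/2$ and $\beta>1/2+\alpha$. There exist a function $f$ on $S=E^6$, a linear subspace $A_1$, a compact convex set $A_2$ containing $0$, and a point $x^0$ with the following properties.

(1) The Hessian of $f$ is Hölder continuous with exponent $\alpha$, and its eigenvalues lie in $[1/2,3/2]$. In particular I–III and V hold with $z=0$.

(2) The cyclic relaxation sequence satisfies $|x^{n+2}-x^n|\ge c(n+1)^{-\beta}$ for all $n$, with some $c>0$.

Consequently, for every $\alpha<1/2$, the series in Theorem 3 can diverge.

*Proof.* In this proof $\mathrm i$ is the imaginary unit. Choose $0<\varepsilon<1/2$ with $(1+2\alpha)/(2-2\varepsilon)\le\beta$. Constants may depend on $\alpha$ and $\varepsilon$.

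1. Write the points of $E^6$ as $x=(\tau,\sigma,\xi,\eta)$, with $\tau,\sigma$ real and $\xi,\eta$ complex. Let $\varphi$ be a smooth function equal to 1 on $(-\infty,3]$ and to 0 on $[4,\infty)$. Put

$$\psi(\sigma,\xi,\eta)=-\sigma^\alpha\,\varphi\Big(\frac{|\xi|^2+|\eta|^2}{\sigma^2}\Big)\operatorname{Re}\big((2+\mathrm i)\xi\bar\eta\big)\qquad(\sigma>0),$$

and $\psi=0$ for $\sigma\le0$. This function is smooth away from the origin of $E^5$ and positively homogeneous of degree $2+\alpha$. It is therefore of class $C^2$, with a Hessian that is Hölder continuous with exponent $\alpha$. Define

$$f(x)=\tfrac12|x|^2+\varphi(|x|^2/\rho^2)\,\psi(\sigma,\xi,\eta).$$

The Hessian of the second term is $O(\rho^\alpha)$ uniformly in $x$. Fix $\rho$ so small that (1) holds.

2. For $\sigma\ge0$ and complex $\zeta$ with $|\zeta|=1$, put

$$X(\sigma,\zeta)=(\sigma^\varepsilon,\ \sigma,\ \sigma\zeta,\ \sigma^{1+\alpha}\zeta).$$

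Let $A_1=\{x\mid\sigma=0,\ \eta=0\}$. Let $A_2$ be the convex hull of the points $X(\sigma,\zeta)$ with $0\le\sigma\le\sigma_0$, where $\sigma_0>0$ will be taken sufficiently small. For $0<\sigma\le\sigma_0$, both factors $\varphi$ equal 1 near $X(\sigma,\zeta)$. With $\theta=\sigma^\alpha$, differentiation gives

$$g(X(\sigma,\zeta))=\big(\sigma^\varepsilon,\ \sigma(1-2\alpha\theta^2),\ G(\sigma)\zeta,\ -(1+\mathrm i)\sigma\theta\zeta\big),\tag{4.1}$$

where $G(\sigma)=\sigma(1-2\sigma^{2\alpha}+\mathrm i\sigma^{2\alpha})$.

On $A_1$ the function $\psi$ and its gradient vanish, so that $g(x)=x$ there. By (1.2),

$$P_1X(\sigma,\zeta)=Y(\sigma,\zeta):=(\sigma^\varepsilon,\ 0,\ G(\sigma)\zeta,\ 0).$$

3. Let $0<\sigma'\le\sigma_0$ and $|\zeta'|=1$. We look for $P_2Y(\sigma',\zeta')$ in the form $X(\sigma,\zeta)$, where $0<\sigma<\sigma'$ and

$$\zeta=\zeta'G(\sigma')/|G(\sigma')|.\tag{4.2}$$

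Introduce the real numbers

$$a=\frac{(\sigma')^\varepsilon-\sigma^\varepsilon}{\sigma^{2-\varepsilon}},\qquad k=\frac{|G(\sigma')|/\sigma-1+2\theta^2}{\theta^2}.$$

By (4.1) and (4.2), the vector $u=g(Y(\sigma',\zeta'))-g(X(\sigma,\zeta))$ is

$$u=\big(a\sigma^{2-\varepsilon},\ -\sigma(1-2\alpha\theta^2),\ (k-\mathrm i)\sigma\theta^2\zeta,\ (1+\mathrm i)\sigma\theta\zeta\big).\tag{4.3}$$

Hence, for $r\ge0$,

$$\max_{|\tilde\zeta|=1}\langle u,X(r\sigma,\tilde\zeta)\rangle=\sigma^2\Phi(r),$$

where

$$\Phi(r)=ar^\varepsilon-(1-2\alpha\theta^2)r+\theta^2\Psi(r),\qquad\Psi(r)=r\,\big|k-\mathrm i+(1+\mathrm i)r^\alpha\big| .$$

If $|k|\le1/2$, the maximum for $r=1$ is attained at $\tilde\zeta=\zeta$, and $\Psi'(1)=1+k+\alpha$. The equation $\Phi'(1)=0$ then reads

$$\varepsilon a=1-\theta^2(1+k+3\alpha).\tag{4.4}$$

As $\sigma$ increases over $(0,\sigma']$, the number $a$ decreases continuously from $\infty$ to $0$. Consider the interval on which $1/2\le\varepsilon a\le2$. Since $(\sigma'/\sigma)^\varepsilon=1+a\sigma^{2-2\varepsilon}$, on this interval we have

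$$c\sigma^{2-2\varepsilon}\le\sigma'/\sigma-1\le C\sigma^{2-2\varepsilon}.\tag{4.5}$$

It follows that $|k|\le C(\sigma^{2-2\varepsilon-2\alpha}+\sigma^{2\alpha})$. For small $\sigma_0$ we therefore have $|k|\le1/2$, and the right side of (4.4) lies strictly between $1/2$ and $2$. By continuity, (4.4) has a solution $\sigma$ in this interval. Fix such a solution.

4. We check that $r=1$ maximizes $\Phi$ on $[0,\sigma_0/\sigma]$. Since $\Phi'(1)=0$,

$$\Phi(r)-\Phi(1)=a\big[r^\varepsilon-1-\varepsilon(r-1)\big]+\theta^2\big[\Psi(r)-\Psi(1)-\Psi'(1)(r-1)\big].$$

For $0\le r\le2$, the first term is at most $-c(r-1)^2$. The second is at most $C\sigma_0^{2\alpha}(r-1)^2$, because $\Psi$ is bounded on this interval and smooth near $r=1$, uniformly for $|k|\le1/2$.

For $2\le r\le\sigma_0/\sigma$, the first term is at most $-c(r-1)$. The second is at most $C\theta^2r^{1+\alpha}\le C\sigma_0^{2\alpha}(r-1)$.

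These constants do not depend on $\sigma_0$, so for small $\sigma_0$ the sum is non-positive in both cases. Thus $\langle u,x-X(\sigma,\zeta)\rangle\le0$ for all $x\in A_2$. By (1.2),

$$P_2Y(\sigma',\zeta')=X(\sigma,\zeta).$$

5. Take $x^0=X(\sigma_0,1)$. Then $x^{2n}=X(\sigma_n,\zeta_n)$ and $x^{2n+1}=Y(\sigma_n,\zeta_n)$, where consecutive parameters are related by (4.2) and (4.5). By (4.5), the increments of $\sigma_n^{-(2-2\varepsilon)}$ are bounded. Hence, with $c$ now depending also on $\sigma_0$,

$$\sigma_n\ge c(n+1)^{-1/(2-2\varepsilon)}.\tag{4.6}$$

Consider the coordinate $\xi$. Since $|G(\sigma)|\le\sigma$ for small $\sigma$, (4.2) gives

$$|x^{2n+2}-x^{2n}|\ge|\sigma_{n+1}\zeta_{n+1}-\sigma_n\zeta_n|\ge\sigma_n\big|\operatorname{Im}(\zeta_n/\zeta_{n+1})\big|\ge\sigma_n^{1+2\alpha}.$$

The third component of (4.3) gives

$$|x^{2n+3}-x^{2n+1}|\ge|G(\sigma_n)\zeta_n-G(\sigma_{n+1})\zeta_{n+1}|\ge\sigma_{n+1}^{1+2\alpha}.$$

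Together with (4.6) and the choice of $\varepsilon$, these inequalities prove (2). If $\alpha<1/2$, we may take $\beta=1$, and the series diverges.

*Note 3.* In this example $d(x^{2n})\ge\sigma_n$, and $\varepsilon$ can be arbitrarily small. Thus the exponent $1/2$ in Theorem 1 cannot be increased either, in agreement with the examples for ordinary projections in [6, 9].

*Note 4.* The constants in Theorems 1–3 depend on the dimension, and those supplied by Lemma 2 are very large. The theorems make no assertion about infinite-dimensional spaces or about sets which meet only on the boundary of $S$. They also give no rate for the distance of $x^n$ from its limit.
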